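\documentclass[12pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\def\G{\mathcal{G}}
\def\A{\mathcal{A}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}
\title[Peak splitting in time fractional cables]{Peak Splitting in Non-Uniform Time Fractional Cables and the Exceptional Orders $1/n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether a passive, unbranched time fractional cable of variable diameter can turn one impulse, applied at its end, into several peaks of potential. For a voltage or current impulse recorded at an interior point, the response has a single peak for all diameter profiles if and only if the Caputo order $\alpha\in(0,1]$ is the reciprocal of an integer. Any other order, and any pair of distinct orders, gives arbitrarily many peaks in suitable, strongly non-uniform cables. For the Cauchy Problem in a symmetric cable of constant order, splitting is impossible exactly when $\alpha\le1/2$ or $\alpha=1$. At the sealed far end of a finite cable the response is always bell-shaped, even if the order varies along the cable. The proofs rest on the phase of the Laplace Transform on the negative axis.
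\end{abstract}

\maketitle

\section*{Introduction}

Subthreshold signals in a dendrite are usually described by the cable equation. Spiny dendrites display subdiffusion, see Santamaria et al. (2006) \cite{Santamaria}, and this has motivated fractional versions of the model, such as that of Henry et al. (2008) \cite{Henry}. Vitali, Castellani and Mainardi (2017) \cite{VCM} studied the dimensionless equation
\begin{equation}\label{uniform}
\frac{\partial^2V}{\partial X^2}-\frac{\partial^\alpha V}{\partial T^\alpha}-V=0\,,\qquad 0<\alpha\le1\,,
\end{equation}
where the time derivative is of Caputo type. They obtained its Green functions for the Signalling Problem, for injected current and for the Cauchy Problem, and discussed how the peak of the response depends on $\alpha$.

A real dendrite is not a cylinder, and it may have both smooth and spiny stretches. Does the response then still have just one peak? The question matters for a cell that fires at a threshold, since two peaks could be read as two inputs. We therefore consider
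\begin{equation}\label{cable}
\frac1{p(X)}\frac{\partial}{\partial X}\Big(p(X)\frac{\partial V}{\partial X}\Big)
-\frac{\partial^{\alpha(X)}V}{\partial T^{\alpha(X)}}-V=0\,,\qquad 0<X<L\le\infty\,.
\end{equation}
Here $X$ is the electrotonic distance and $p$ is proportional to the power $3/2$ of the diameter, see Rall (1962) \cite{Rall}. By a \emph{cable} we always mean Eq.~(\ref{cable}) with piecewise continuous $p>0$ and $\alpha$, such that $p$ and $1/p$ are bounded and $0<\alpha_0\le\alpha(X)\le1$. The potential $V$ and the axial current $J=-p\,\partial_XV$ are continuous. The far end is sealed, $J(L,T)=0$, if $L<\infty$, and $V$ decays at infinity otherwise.

The Green functions are defined, as in \cite{VCM}, through the Laplace Transform (LT), denoted by a tilde. For a cable initially at rest, $\G_s$ is the response to $V(0,T)=\delta(T)$ and $\G_m$ is the response to $J(0,T)=\delta(T)$. For the Cauchy Problem the cable is extended symmetrically to $(-L,L)$, and $\G_c$ is the solution with $V(X,0)=\delta(X)$. Thus
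\begin{equation}\label{cm}
\widetilde\G_c(X,s)=\tfrac12\,p(0)\,s^{\alpha(0)-1}\,\widetilde\G_m(X,s)\,.
\end{equation}

A smooth function $f\ge0$ of time, vanishing for $T\le0$ and at infinity, has a \emph{single peak} if $f'$ changes sign once. It is \emph{bell-shaped} if $f^{(m)}$ changes sign exactly $m$ times for every $m$.

For $\alpha=1$ the function $\G_s$ is the density of a hitting time of a killed diffusion. R\"osler (1980) \cite{Rosler} proved that diffusion hitting times are unimodal, Yamazato (1990) \cite{Yamazato} factorized their LT, and Jedidi and Simon (2015) \cite{JS} proved the bell shape. Following the work of Simon (2015) \cite{Simon15} on positive stable laws, Kwa\'snicki (2020) \cite{Kw} gave a general sufficient condition for the bell shape, which Kwa\'snicki and Simon (2022) \cite{KS} showed to be necessary. This condition readily covers the uniform semi-infinite cable for all $\alpha$. First passage times with a space dependent order have been considered by Li and Han (2026) \cite{LH}. We know of no earlier result on the number of peaks for Eq.~(\ref{cable}) with fractional orders and a general profile $p$.

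For a constant order and a recording point $0<X<L$ we obtain the following classification. ``Bell-shaped'' and ``single peak'' hold in every cable. ``Splitting'' means that suitable profiles $p$ produce arbitrarily many peaks.
\begin{center}
\medskip
\begin{tabular}{l|l|l}
order & $\G_s$ and $\G_m$ & $\G_c$\\ \hline
$\alpha=1,\,1/2,\,1/3,\dots$ & bell-shaped & bell-shaped\\
any other $\alpha<1/2$ & splitting & single peak\\
$1/2<\alpha<1$ & splitting & splitting
\end{tabular}
\medskip
\end{center}
So $\G_m$ and $\G_c$, which are proportional in the classical model, obey different rules. We also show that $\G_s$ and $\G_m$ can split as soon as two distinct orders are allowed, for instance $1/2$ and $1$. In contrast, at a sealed end $X=L$ all three functions are bell-shaped in every cable, whatever the function $\alpha(X)$.

The orders $1/n$ are known to be special for stable laws. Karlin (1968) \cite{Karlin} observed that they are exactly the indices for which the positive stable density is a totally positive multiplicative kernel; see also Simon (2011) \cite{Simon11}. Our proofs do not use this fact. The mechanism here is that a non-uniform cable can imitate $k$ and $k+1$ fractional integrations alternately, on successive time scales. The response then behaves in turn like $T^{k\alpha-1}$ and $T^{(k+1)\alpha-1}$. For some $k$ the first power falls and the second rises, unless $1/\alpha$ is an integer.

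\section*{The Signalling Problem via the phase of the Laplace Transform}

We begin by recalling the tools. A positive function $\Phi$ on $(0,\infty)$ has \emph{phase} $\varphi\ge0$ if $\int_0^\infty(1+r)^{-2}\varphi(r)\,dr<\infty$ and
\begin{equation}\label{phase}
\Phi(s)=\Phi(1)\exp\int_0^\infty\Big(\frac1{s+r}-\frac1{1+r}\Big)\varphi(r)\,dr\,.
\end{equation}
Phases add under multiplication. The phase of $s^{-a}$ is the constant $a$, and that of $1/(s+\lambda)$ is the indicator of $(\lambda,\infty)$. We say that $\varphi$ \emph{crosses the level $c$ once} if, for some $r_c\in[0,\infty)$, we have $\varphi\le c$ on $(0,r_c)$ and $\varphi\ge c$ on $(r_c,\infty)$.

A \emph{Stieltjes function} has the form
\begin{equation}\label{stieltjes}
S(s)=b+\int_{[0,\infty)}\frac{\mu(dr)}{s+r}\,,\qquad b\ge0,\quad\mu\ge0\,.
\end{equation}
For $S$ holomorphic in $\mathbb C\setminus(-\infty,0]$ and positive on $(0,\infty)$, each of the following is equivalent to Eq.~(\ref{stieltjes}), see Schilling et al. (2012) \cite[Chapters 6 and 7]{SSV}:
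\begin{itemize}
\item[(i)] $\im S(s)\le0$ for $\im s>0$;
\item[(ii)] $\im(sS(s))\ge0$ for $\im s>0$;
\item[(iii)] $S$ has a phase with values in $[0,1]$.
\end{itemize}

The next lemma is the one-sided case of Kwa\'snicki's criterion \cite[Theorem 1.1]{Kw}, whose idea goes back to \cite{Simon15}. We include a short proof of the form that we need.

\begin{lemma}\label{bell}
Let $\Phi$ have a phase $\varphi$ with $\varphi(r)\to\infty$ as $r\to\infty$. Then $\Phi=\widetilde f$, where $f\ge0$ is smooth on $\mathbb R$ and vanishes for $T\le0$. If moreover $s\Phi(s)\to0$ as $s\to0$ and $\varphi$ crosses every positive integer once, then $f$ is bell-shaped.
\end{lemma}

\begin{proof}
The function $-\Phi'/\Phi$ is completely monotone, hence so is $\Phi$, which is therefore the LT of a positive measure. If $\varphi\ge k$ on $(r_0,\infty)$, Eq.~(\ref{phase}) gives $|\Phi(1+i\omega)|\le C|1+r_0+i\omega|^{-k}$. Since $k$ is arbitrary, the measure has a smooth density $f$, and each $e^{-T}f^{(m)}(T)$ is bounded.

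Let $r_k$ be a crossing point of the level $k$. Almost everywhere, $\varphi(r)-\#\{k:r_k<r\}$ lies in $[0,1]$. Hence the LT of $f^{(m)}$ is
\begin{equation}\label{product}
s^mS(s)\prod_{k\ge1}\frac{1+r_k}{s+r_k}
\end{equation}
with $S$ a Stieltjes function, and the product converges locally uniformly in $\re s>0$.

Fix $\lambda>0$ and consider coefficients $c_j$ of expansions in powers of $\lambda-s$. The function $s^m/(s+r)$ is $(-r)^m/(s+r)$ plus a polynomial of degree $m-1$. So the coefficients of $s^mS(s)$ satisfy $(-1)^mc_j\ge0$ for $j\ge m$, and have at most $m$ sign changes. Division by $s+r$ replaces $c_j$ by $(\lambda+r)^{-j-1}\sum_{i\le j}(\lambda+r)^ic_i$, and taking partial sums does not increase the number of sign changes. In the limit, the coefficients of (\ref{product}) have at most $m$ sign changes. They satisfy
\[
\lambda^{j+1}c_j=\int_0^\infty\frac{\lambda^{j+1}t^j}{j!}e^{-\lambda t}f^{(m)}(t)\,dt\to f^{(m)}(T)
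\quad\text{for } j=\lfloor\lambda T\rfloor,\ \lambda\to\infty\,,
\]
so $f^{(m)}$ has at most $m$ sign changes.

In particular $f$ and its derivatives are eventually monotone. Since $s\Phi(s)\to0$, the function $f$ tends to zero at infinity, and then so do its derivatives. Rolle's theorem gives at least $m$ sign changes.
\end{proof}

We shall also use a classical \emph{sign rule}. Let $P>0$ be log-concave on $\mathbb R$, let $h\le0$ on $(-\infty,y_0)$ and $h\ge0$ on $(y_0,\infty)$, and let $P*h$ converge absolutely. Then
\begin{equation}\label{signrule}
\frac{(P*h)(x)}{P(x-y_0)}=\int_{\mathbb R}\frac{P(x-y)}{P(x-y_0)}\,h(y)\,dy\quad\text{is nondecreasing in }x\,.
\end{equation}
Indeed the ratio under the integral is nondecreasing in $x$ for $y>y_0$ and nonincreasing for $y<y_0$.

\medskip
We now turn to the cable. For zero initial data the LT of Eq.~(\ref{cable}) is
\begin{equation}\label{ode}
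(pw')'=(p+z)\,w\,,\qquad z(\xi)=p(\xi)\,s^{\alpha(\xi)}\,,
\end{equation}
where primes denote space derivatives. Put $Q(w)=\int p\,(|w'|^2+|w|^2)$. For $s=|s|e^{i\theta}$ with $|\theta|<\pi$ we have
\begin{equation}\label{coercive}
\re\Big[e^{-i\theta/2}\Big(Q(w)+\int z|w|^2\Big)\Big]\ge\cos(\theta/2)\,Q(w)\,.
\end{equation}
Consider a finite or semi-infinite interval, with a Dirichlet or Neumann condition at each finite end. By Eq.~(\ref{coercive}) and the Lax--Milgram theorem, Eq.~(\ref{ode}) has there a resolvent kernel $R$, holomorphic in $s\in\mathbb C\setminus(-\infty,0]$. If $v$ and $u$ are nonzero solutions satisfying the left and the right condition respectively, then $W=p\,(v'u-vu')$ is a nonzero constant and
\[
R(\xi,\eta)=R(\eta,\xi)=v(\xi)u(\eta)/W\,,\qquad\xi\le\eta\,.
\]
Testing the equation for $R(\xi,\cdot)$ against this same function and conjugating, we obtain
\begin{equation}\label{energy}
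R(\xi,\xi)=Q\big(R(\xi,\cdot)\big)+\int\overline{z(\eta)}\,|R(\xi,\eta)|^2\,d\eta\,.
\end{equation}

When the order varies, the problem does not separate into eigenmodes. The following lemma provides a substitute for the counting function of the eigenvalues.

\begin{lemma}\label{wronskian}
On a finite piece $[0,\ell]$ of a cable, let each of the pairs $(v,pv')(0)$ and $(u,-pu')(\ell)$ be $(0,1)$ or $(1,0)$. Then $1/W(s)$ has a nondecreasing, unbounded phase. If $\alpha\equiv1$, this phase is $\#\{j:\lambda_j\le r\}$ for some $0<\lambda_1\le\lambda_2\le\cdots$.
\end{lemma}

\begin{proof}
The Wronskian $W$ equals $v(\ell)$ or $(pv')(\ell)$. Picard iteration expresses it as a sum of iterated integrals with alternating factors $1/p$ and $p+z$. The term with $j$ factors $p+z$ is an integral over a simplex of dimension $2j-1$, $2j$ or $2j+1$. It follows that $W(s)\ge W(0)>0$ for $s\ge0$, and that
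\begin{equation}\label{growth}
|W(s)|\le e^{C\sqrt{1+|s|}}\,,\qquad W(s)\ge c_j\,s^{j\alpha_0}\quad(s\ge1,\ j\ge1)\,,
\end{equation}
with $c_j>0$.

Let a dot denote $\partial/\partial s$. From Eq.~(\ref{ode}) we get $(p\dot v'u-p\dot vu')'=\dot z\,uv$. The data of $v$ at $0$ and of $u$ at $\ell$ do not depend on $s$, so $\dot W=\int\dot z\,uv$, that is
\[
\frac{s\dot W}{W}=\int_0^\ell\alpha(\xi)\,z(\xi)\,R(\xi,\xi)\,d\xi\,.
\]
We insert Eq.~(\ref{energy}), take imaginary parts and symmetrize the double integral. With $\Delta=\alpha(\xi)-\alpha(\eta)$ the result is
\begin{equation}\label{key}
\begin{split}
\im\frac{s\dot W}{W}={}&\int_0^\ell\alpha(\xi)\,\im z(\xi)\;Q\big(R(\xi,\cdot)\big)\,d\xi\\
&+\frac12\int_0^\ell\!\!\int_0^\ell\Delta\sin(\theta\Delta)\,|z(\xi)z(\eta)|\,|R(\xi,\eta)|^2\,d\xi\,d\eta\,.
\end{split}
\end{equation}
For $0<\theta<\pi$ both terms are nonnegative, because $0<\alpha\le1$ and $|\Delta|<1$. By (ii), $\dot W/W$ has the form (\ref{stieltjes}), and $b=0$ by the first bound in (\ref{growth}). Hence
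\[
\log\frac{W(s)}{W(1)}=\int_{[0,\infty)}\log\frac{s+r}{1+r}\,\mu(dr)\,,
\]
and $1/W$ has phase $\mu([0,r])$ by Fubini's theorem. A finite $\mu$ would make $W$ polynomially bounded, contrary to (\ref{growth}).

If $\alpha\equiv1$, then $W$ is entire of order at most $1/2$ and has only negative zeros. Hadamard's theorem gives $W(s)=W(0)\prod_j(1+s/\lambda_j)$.
\end{proof}

For the Signalling Problem we take $(v,pv')(0)=(0,1)$, and let $u$, $W$, $R$ refer to the whole cable. Then $W=u(0)$, so that for finite $X\in(0,L]$
\begin{equation}\label{factor}
\widetilde\G_s(X,s)=\frac{u(X)}{W}=\frac{R(X,X)}{v(X)}\,.
\end{equation}
By Eq.~(\ref{energy}) and (i), $R(X,X)$ is a Stieltjes function of $s$. Lemma~\ref{wronskian} with $\ell=X$ applies to $1/v(X)$. For $\alpha\equiv1$ this is Yamazato's factorization \cite{Yamazato}.

In every cable, therefore, $\widetilde\G_s(X,\cdot)$ has a phase tending to infinity, and $\G_s(X,\cdot)$ is smooth and nonnegative. It is also integrable, since $\widetilde\G_s$ is bounded on $s>0$. Indeed $v(X)$ is bounded below there, while Eq.~(\ref{energy}) and the Sobolev inequality give $R(X,X)\ge Q(R(X,\cdot))\ge c\,R(X,X)^2$.

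\begin{theorem}\label{end}
In every cable of finite length $L$, with constant or variable order, $\G_s(L,\cdot)$ is bell-shaped.
\end{theorem}

\begin{proof}
With $(u,-pu')(L)=(1,0)$, Eq.~(\ref{factor}) gives $\widetilde\G_s(L,s)=1/W$. Apply Lemmas~\ref{wronskian} and~\ref{bell}.
\end{proof}

Since the phase is monotone, $\G_s(L,\cdot)$ is in fact, up to normalization, a generalized gamma convolution in the sense of Bondesson (1992) \cite{Bondesson}.

At an interior point the Stieltjes factor in Eq.~(\ref{factor}) can make the phase oscillate. We say that $f$ has \emph{$N$ peaks of contrast $K$} if there are times $0<T_1<\dots<T_{2N-1}$ with
\[
\min_j f(T_{2j-1})>K\max_j f(T_{2j})\,.
\]
For $K\ge1$, a continuous integrable $f\ge0$ with $f(0)=0$ then has at least $N$ local maxima.

\begin{theorem}\label{main}
Fix $0<X<L\le\infty$ and a nonempty set of orders $\A\subset(0,1]$. Consider the cables of length $L$ whose order takes values in $\A$.
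\begin{itemize}
\item[(a)] If $\A=\{1/n\}$ for an integer $n\ge1$, then $\G_s(X,\cdot)$ is bell-shaped in each of them.
\item[(b)] Otherwise, for all $N\ge2$ and $K\ge1$, there is one in which $\G_s(X,\cdot)$ has $N$ peaks of contrast $K$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of part (a)]
Let $F$ be the function $\widetilde\G_s(X,\cdot)$ for the given $p$ and order $1$. By Eq.~(\ref{factor}) its phase is
\[
\varphi_1(r)=\#\{j:\lambda_j\le r\}+\chi(r)\,,\qquad0\le\chi\le1\,.
\]
It crosses each integer $k\ge1$ once, at $\lambda_k$. By Lemma~\ref{bell} this settles $n=1$.

For a constant order $0<\alpha<1$ we have $\widetilde\G_s(X,s)=F(s^\alpha)$. We use the standard spectral formula of fractional relaxation,
\[
\frac1{s^\alpha+\rho}=\frac1\pi\int_0^\infty
\frac{r^\alpha\sin\pi\alpha}{r^{2\alpha}+2\rho r^\alpha\cos\pi\alpha+\rho^2}\,\frac{dr}{s+r}\,.
\]
Inserting it into Eq.~(\ref{phase}) for $F$, and using Tonelli's theorem with $\rho=e^y$, we find that $F(s^\alpha)$ has phase
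\begin{equation}\label{smoothing}
\begin{split}
\varphi_\alpha(r)&=\alpha\int_{\mathbb R}P_\alpha(\alpha\log r-y)\,\varphi_1(e^y)\,dy\,,\\
P_\alpha(x)&=\frac{\sin\pi\alpha}{2\pi\alpha\,(\cosh x+\cos\pi\alpha)}\,.
\end{split}
\end{equation}
The kernel $P_\alpha$ is a probability density, so $\varphi_\alpha\to\infty$ by Fatou's lemma. As noted in \cite{Simon11}, it is log-concave for $\alpha\le1/2$, because
\[
-(\log P_\alpha)''(x)=\frac{1+\cos\pi\alpha\,\cosh x}{(\cosh x+\cos\pi\alpha)^2}\,.
\]
For such $\alpha$, the sign rule (\ref{signrule}) with $h(y)=\varphi_1(e^y)-k$ shows that
\begin{equation}\label{levels}
\varphi_\alpha\ \text{crosses each of the levels }\alpha,\,2\alpha,\,3\alpha,\dots\text{ once.}
\end{equation}
When $\alpha=1/n$ these levels include all positive integers, and Lemma~\ref{bell} applies.
\end{proof}

In the uniform semi-infinite cable, $F(s)=e^{-X\sqrt{1+s}}$ has the monotone phase $X\sqrt{(r-1)_+}/\pi$. Eq.~(\ref{smoothing}) preserves monotonicity for every $\alpha$. This is why the special role of the orders $1/n$ is invisible in Eq.~(\ref{uniform}).

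For part (b) we approximate electrical circuits by cables. A \emph{ladder} is a finite chain of series resistances $\varrho>0$ and shunt admittances $Cs^\gamma$, with $C>0$ and $\gamma\in\A$. It has at least one shunt, no current leaves its right end, and one of its junctions is marked. Going from right to left, a resistance changes the pair $(V,J)$ into $(V+\varrho J,J)$, and a shunt changes it into $(V,J+Cs^\gamma V)$. The \emph{transfer function} is the potential at the marked junction divided by the current entering on the left.

\begin{lemma}\label{realize}
Fix $0<X<L\le\infty$. Let the continuous function $\Phi$ on $(0,\infty)$ be a pointwise limit of positive multiples of transfer functions of ladders. Then there are cables of length $L$ with orders in $\A$, and positive numbers $\delta_i,c_i,c_i'$, such that for all $s>0$
\[
c_i\,\widetilde\G^{(i)}_s(X,s/\delta_i)\to\Phi(s)\,,\qquad c_i'\,\widetilde\G^{(i)}_m(X,s/\delta_i)\to\Phi(s)\,.
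\]
\end{lemma}

\begin{proof}
Take one ladder, fix $s,\delta>0$, and evaluate all transforms at $s/\delta$. For an order $\gamma$ put $\omega^2=1+(s/\delta)^\gamma$. A cylinder of length $\varepsilon$ with constant $p$ acts on $(V,J)$, from right to left, by the matrix
\[
\begin{pmatrix}\cosh\varepsilon\omega&(p\omega)^{-1}\sinh\varepsilon\omega\\
p\omega\sinh\varepsilon\omega&\cosh\varepsilon\omega\end{pmatrix}.
\]
As $\varepsilon\to0$, the choice $p=\varepsilon/\varrho$ gives the resistance $\varrho$. The choice $p=C\delta^\gamma/\varepsilon$ gives the shunt $C(\delta^\gamma+s^\gamma)$, which tends to $Cs^\gamma$ as $\delta\to0$.

Replace each element by such a cylinder, with the marked junction at $X$. To the right of the last one put $p=\varepsilon$; this part has input admittance at most $\varepsilon\omega$, which tends to zero. Wherever no order is prescribed, use a fixed element of $\A$.

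There remains an interval $[0,\ell]$ to the left of the first cylinder, where we put $p(\xi)=e^{b(\xi-\ell)}$. The solution to the right of $\ell$ can be normalized independently of $b$. On $[0,\ell]$ it is
\[
V(\xi)=B_+e^{\sigma(\xi-\ell)}+B_-e^{-(b+\sigma)(\xi-\ell)}\,,\qquad\sigma^2+b\sigma=\omega^2,\quad\sigma>0\,,
\]
where $(b+2\sigma)B_-=J(\ell)+\sigma V(\ell)$ and $B_+=V(\ell)-B_-$. As $b\to\infty$ we have $\sigma\to0$, $bB_-\to J(\ell)$ and $B_+\to V(\ell)$. Therefore
\[
J(0)\to J(\ell)\,,\qquad be^{-b\ell}\,V(0)\to J(\ell)\,.
\]
So $\widetilde\G_m=V(X)/J(0)$ and $b^{-1}e^{b\ell}\,\widetilde\G_s=b^{-1}e^{b\ell}\,V(X)/V(0)$ both tend to $V(X)/J(\ell)$. Letting next $\varepsilon\to0$ and then $\delta\to0$, we obtain the transfer function of the ladder.

A diagonal choice now gives convergence to $\Phi$ at all rational $s>0$. It extends to all $s>0$, since the transforms are monotone and $\Phi$ is continuous.
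\end{proof}

Suppose $\Phi=\widetilde f$ with $f\ge0$. By the extended continuity theorem, see Feller (1971) \cite[XIII.1]{Feller}, pointwise convergence of the LTs of positive measures implies vague convergence. So positive multiples of $\G_s^{(i)}(X,\delta_iT)$, and of $\G_m^{(i)}(X,\delta_iT)$, converge to $f$ as distributions, and their integrals over compact intervals converge.

The ladders that we need end with the classical continued fraction of Stieltjes. Let
\begin{equation}\label{rational}
S(\zeta)=\frac{w_0}{\zeta}+\sum_{j=1}^M\frac{w_j}{\zeta+r_j}\,,\qquad w_0,\dots,w_M>0\,,
\end{equation}
with distinct $r_j>0$. If $M\ge1$, then $1/S=C\zeta+1/(\varrho+S_1)$, where $C,\varrho>0$ and $S_1$ has the same form with $M-1$ in place of $M$. By iteration, $S(s^\beta)$ is the ratio $V/J$ at the left end of a ladder whose shunts have order $\beta$.

Mark that left end, and attach $k$ cells to its left. Each cell consists, from right to left, of a resistance $1/h$ and a shunt $s^\alpha$. As $h\to0$, the map of one cell multiplied by $h$ tends to $(V,J)\mapsto(J,s^\alpha J)$. Alternatively, attach a single cell with resistance $1/h$ and shunt $hs^\alpha$; the entering current then tends to $(1+s^\alpha)J$. Hence, for $\alpha,\beta\in\A$ and $k\ge1$, Lemma~\ref{realize} applies to both functions
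\begin{equation}\label{targets}
\Phi(s)=s^{-k\alpha}S(s^\beta)\qquad\text{and}\qquad\Phi(s)=\frac{S(s^\beta)}{1+s^\alpha}\,.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{main}, part (b)]
If $\A$ has one element, call it both $\alpha$ and $\beta$. Otherwise choose $\alpha<\beta$ in $\A$. In both cases $\alpha<1$. Let $k\ge1$ be the largest integer with $k\alpha<1$, and put $a=k\alpha$. Then $a+\alpha\ge1$, with equality only if $1/\alpha$ is an integer, in which case $\beta>\alpha$. Thus
\begin{equation}\label{straddle}
0<a<1<a+\beta\,.
\end{equation}
The inverse LT of $s^{-a}/(1+s^\beta)$ is expressed through the Mittag-Leffler function as
\[
\psi(T)=T^{a+\beta-1}E_{\beta,a+\beta}(-T^\beta)\,.
\]
It is positive, being the convolution of $T^{a-1}/\Gamma(a)$ with a probability density. It is $O(T^{a+\beta-1})$ at zero. It is $O(T^{a-1})$ at infinity, because $E_{\beta,a+\beta}(-y)=O(1/y)$, see Podlubny (1999) \cite[Theorem 1.6]{Podlubny}. By Eq.~(\ref{straddle}), $\psi$ vanishes at both ends.

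For large $\Lambda$ put
\begin{equation}\label{train}
f_\Lambda(T)=\sum_{j=1}^{N-1}\psi(T/\Lambda^j)+(T/\Lambda^N)^{a+\beta-1}\,.
\end{equation}
Its LT is $s^{-k\alpha}S(s^\beta)$, with $S$ of the form (\ref{rational}) and $r_j=\Lambda^{-j\beta}$. On the $N$ intervals $[\Lambda^j,2\Lambda^j]$, $1\le j\le N$, the function $f_\Lambda$ has a positive lower bound independent of $\Lambda$. On the intermediate intervals $[\Lambda^{j+1/2},2\Lambda^{j+1/2}]$, $1\le j<N$, its supremum tends to zero as $\Lambda\to\infty$.

Fix $\Lambda$ so large that each average of $f_\Lambda$ over an interval of the first kind exceeds $K$ times each average over one of the second kind. By Lemma~\ref{realize}, these finitely many strict inequalities also hold for $\G_s^{(i)}(X,\delta_iT)$ when $i$ is large. Take a maximum point in each interval of the first kind and a minimum point in each of the second. They give $N$ peaks of contrast $K$.
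\end{proof}

\section*{Peaks produced by an injected current}

\begin{theorem}\label{current}
Theorems~\ref{end} and~\ref{main} hold with $\G_m$ in place of $\G_s$. In Theorem~\ref{main}(b) the same cable can be used for both functions.
\end{theorem}

\begin{proof}
Take now $(v,pv')(0)=(1,0)$. Then $W=-(pu')(0)$, so that
\[
\widetilde\G_m(X,s)=\frac{u(X)}{W}=\frac{R(X,X)}{v(X)}\,,
\]
where $R$ satisfies a Neumann condition at $0$. This has the form of Eq.~(\ref{factor}), and Eq.~(\ref{energy}) and Lemma~\ref{wronskian} cover this boundary condition. Hence $\G_m(X,\cdot)$ is smooth, nonnegative and integrable. The proofs of Theorem~\ref{end} and Theorem~\ref{main}(a), including property (\ref{levels}), apply unchanged. Lemma~\ref{realize} treats both Green functions on the same cables, which gives part (b).
\end{proof}

\section*{Peaks in the Cauchy Problem}

By Eq.~(\ref{cm}), the phase of $\widetilde\G_c$ is that of $\widetilde\G_m$ raised by the constant $1-\alpha(0)$. For constant $\alpha\le1/2$, this moves the first of the levels in (\ref{levels}) exactly to $1$, and the answer changes.

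\begin{theorem}\label{cauchy}
In every cable of finite length, $\G_c(L,\cdot)$ is bell-shaped. For fixed $0<X<L\le\infty$ and cables of length $L$ and constant order $\alpha$, the following hold.
\begin{itemize}
\item[(a)] If $1/\alpha$ is an integer, $\G_c(X,\cdot)$ is always bell-shaped.
\item[(b)] For any other $\alpha<1/2$ it always has a single peak, but it can have arbitrarily many inflection points.
\item[(c)] For $1/2<\alpha<1$ it can have arbitrarily many local maxima.
\end{itemize}
\end{theorem}

\begin{proof}
Since $\widetilde\G_m$ is bounded, $s\widetilde\G_c\to0$ as $s\to0$. At $X=L$ the raised phase is still monotone, so Lemma~\ref{bell} gives the first assertion.

(a) The case $\alpha=1$ is contained in Theorem~\ref{current}. For $\alpha=1/n\le1/2$, the phase $1-\alpha+\varphi_\alpha$ crosses each level $1+(k-1)/n$, $k\ge1$, once by (\ref{levels}). These levels include all positive integers.

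(b) Let $g$ be the function $\G_m(X,\cdot)$ for the given $p$ and order $1$. It has a single peak by Theorem~\ref{current}. As in \cite{VCM}, the Efros theorem gives an integral with the $M$-Wright function,
\begin{align*}
\frac{2}{p(0)}\,\G_c(X,T)&=\int_0^\infty g(\tau)\,\frac1{T^\alpha}M_\alpha\Big(\frac\tau{T^\alpha}\Big)d\tau\\
&=\int_{\mathbb R}P(\alpha\log T-y)\,g(e^y)\,dy\,,
\end{align*}
where $P(x)=e^{-x}M_\alpha(e^{-x})$. This is the density of $\alpha\log Z_\alpha$, with $Z_\alpha$ the positive stable variable of LT $e^{-s^\alpha}$. The theorem of Simon \cite{Simon11} states that this density is log-concave if and only if $\alpha\le1/2$.

The function $h(y)=-\frac{d}{dy}g(e^y)$ is integrable and changes sign once, from minus to plus. The derivative of the last integral with respect to $\alpha\log T$ is $-P*h$. By the sign rule (\ref{signrule}), $\partial_T\G_c$ changes sign at most once. Since $\G_c$ vanishes at zero and at infinity, it has a single peak.

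For the inflection points take $k=\lfloor1/\alpha\rfloor$, $\beta=\alpha$ and $f_\Lambda$ as in Eq.~(\ref{train}). Apply Lemma~\ref{realize} to $s^{-(k+1)\alpha}S(s^\alpha)=s^{-\alpha}\widetilde f_\Lambda(s)$. By Eq.~(\ref{cm}), positive multiples of $\G_c^{(i)}(X,\delta_iT)$ converge as distributions to $\int_0^Tf_\Lambda$. Their second derivatives converge to $f_\Lambda'$, which has at least $2N-3$ sign changes. Testing against nonnegative bump functions with small supports shows that the same is true of the second derivatives when $i$ is large.

(c) Put $q(y)=\Gamma(1-\alpha)\,y^2E_\alpha'(-y)$, so that $q(0)=0$. The asymptotic expansion of $E_\alpha'=E_{\alpha,\alpha}/\alpha$, see \cite[Theorem 1.4]{Podlubny}, gives
\[
q(y)=1-\frac{2\,\Gamma(1-\alpha)}{\Gamma(1-2\alpha)}\,\frac1y+O(y^{-2})\,,\qquad y\to\infty\,.
\]
For $1/2<\alpha<1$ we have $\Gamma(1-2\alpha)<0$; the same sign is used in \cite{Simon11} to disprove log-concavity. Thus $q$ overshoots its limit, and $q(y_*)>1$ for some $y_*>0$.

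Choose $d\in(0,1)$ with $(1-d)\,q(y_*)>1$. For $\Lambda>1$ and $1\le j\le N$ set
\[
r_j=\Lambda^{-j},\qquad\nu_j=(1-d)\,d^{j-1}r_j\,,
\]
and let $r_0=0$ and $\nu_0=1-\sum_{j\ge1}\nu_j>0$. We use the second function in (\ref{targets}), with $\beta=\alpha$ and $S(\zeta)=\sum_{j=0}^N\nu_j(1-r_j)/(\zeta+r_j)$. By partial fractions, $s^{\alpha-1}\Phi(s)$ is the LT of
\[
f(T)=\sum_{j=0}^N\nu_jE_\alpha(-r_jT^\alpha)-E_\alpha(-T^\alpha)\,.
\]
In the variable $y=T^\alpha$ we find
\[
\Gamma(1-\alpha)\,y^2\,\frac{df}{dy}=q(y)-\sum_{i=1}^N(1-d)\,d^{i-1}q(y/\Lambda^i)\,.
\]
Let $\Lambda\to\infty$ with $1\le j\le N$ fixed. At $y=\Lambda^{j-1/2}$ the right side tends to $d^{j-1}>0$. At $y=y_*\Lambda^j$ it tends to $d^{j-1}\big(1-(1-d)q(y_*)\big)<0$. So for large $\Lambda$ the derivative $f'$ passes from positive to negative values at least $N$ times.

By Lemma~\ref{realize} and Eq.~(\ref{cm}), $f$ is a distributional limit of positive multiples of $\G_c^{(i)}(X,\delta_iT)$. Testing first derivatives as in (b), we see that these functions eventually have at least $N$ local maxima.
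\end{proof}

\section*{Conclusions}

In a classical passive cable without branches, one impulse applied at the end gives one peak at every other point. For voltage and current impulses this property survives in the time fractional model only at the orders $1/2,1/3,\dots$, and it fails for orders arbitrarily close to $1$. Within this model, several peaks at an interior point do not by themselves indicate repeated inputs, branching or active channels.

At a sealed far end the classical picture remains valid for any arrangement of smooth and spiny stretches. The reason is the identity (\ref{key}), which needs neither eigenmodes nor a subordination integral.

The splitting results are existence statements about Eq.~(\ref{cable}). The cables constructed here consist of an exponential flare and finitely many cylinders with very large diameter ratios, and their peaks occur at short times. We do not claim that these parameters are physiological. It remains open how small a diameter ratio suffices for two peaks, and whether a monotonically tapering cable can produce them.

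\begin{thebibliography}{99}

\bibitem{Bondesson}
Bondesson, L. (1992).
\newblock {\em Generalized Gamma Convolutions and Related Classes of Distributions and Densities}.
\newblock Lecture Notes in Statistics 76. Springer, New York.

\bibitem{Feller}
Feller, W. (1971).
\newblock {\em An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd edition.
\newblock Wiley, New York.

\bibitem{Henry}
Henry, B.I., Langlands, T.A.M. and Wearne, S.L. (2008).
\newblock Fractional cable models for spiny neuronal dendrites.
\newblock {\em Physical Review Letters}, {\bf 100}, 128103.

\bibitem{JS}
Jedidi, W. and Simon, T. (2015).
\newblock Diffusion hitting times and the bell-shape.
\newblock {\em Statistics and Probability Letters}, {\bf 102}, pp. 38--41.

\bibitem{Karlin}
Karlin, S. (1968).
\newblock {\em Total Positivity}, Vol. I.
\newblock Stanford University Press, Stanford.

\bibitem{Kw}
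Kwa\'snicki, M. (2020).
\newblock A new class of bell-shaped functions.
\newblock {\em Transactions of the American Mathematical Society}, {\bf 373}, pp. 2255--2280.

\bibitem{KS}
Kwa\'snicki, M. and Simon, T. (2022).
\newblock Characterisation of the class of bell-shaped functions.
\newblock {\em Mathematische Zeitschrift}, {\bf 301}, pp. 2659--2683.

\bibitem{LH}
Li, W. and Han, D.S. (2026).
\newblock First passage times for variable-order time-fractional diffusion.
\newblock [E-print arXiv:2604.13852].

\bibitem{Podlubny}
Podlubny, I. (1999).
\newblock {\em Fractional Differential Equations}.
\newblock Academic Press, San Diego.

\bibitem{Rall}
Rall, W. (1962).
\newblock Theory of physiological properties of dendrites.
\newblock {\em Annals of the New York Academy of Sciences}, {\bf 96}, pp. 1071--1092.

\bibitem{Rosler}
R\"osler, U. (1980).
\newblock Unimodality of passage times for one-dimensional strong Markov processes.
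\newblock {\em Annals of Probability}, {\bf 8}, pp. 853--859.

\bibitem{Santamaria}
Santamaria, F., Wils, S., De Schutter, E. and Augustine, G.J. (2006).
\newblock Anomalous diffusion in Purkinje cell dendrites caused by spines.
\newblock {\em Neuron}, {\bf 52}, pp. 635--648.

\bibitem{SSV}
Schilling, R.L., Song, R. and Vondra\v{c}ek, Z. (2012).
\newblock {\em Bernstein Functions: Theory and Applications}, 2nd edition.
\newblock De Gruyter, Berlin.

\bibitem{Simon11}
Simon, T. (2011).
\newblock Multiplicative strong unimodality for positive stable laws.
\newblock {\em Proceedings of the American Mathematical Society}, {\bf 139}, pp. 2587--2595.

\bibitem{Simon15}
Simon, T. (2015).
\newblock Positive stable densities and the bell-shape.
\newblock {\em Proceedings of the American Mathematical Society}, {\bf 143}, pp. 885--895.

\bibitem{VCM}
Vitali, S., Castellani, G. and Mainardi, F. (2017).
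\newblock Time fractional cable equation and applications in neurophysiology.
\newblock {\em Chaos, Solitons and Fractals}, {\bf 102}, pp. 467--472.

\bibitem{Yamazato}
Yamazato, M. (1990).
\newblock Hitting time distributions of single points for 1-dimensional generalized diffusion processes.
\newblock {\em Nagoya Mathematical Journal}, {\bf 119}, pp. 143--172.

\end{thebibliography}
\end{document}
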